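\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mypps}{Proposition}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Permutations in Parallel Compressed Sensing: How Far the Restricted Isometry Property Can Be Relaxed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In parallel compressed sensing, the densest column of a 2D signal determines the required order of the restricted isometry property. Fang, Vorobyov, Jiang and Taheri bounded from below the probability that a zigzag-scan-based permutation reduces this order under a layer model. We strengthen their bound, remove its parameter restrictions, and find the exact exponent of the failure probability for slowly decaying models. In a sparse regime, the best exponent over all permutations is exactly $3/2$ times the zigzag exponent, and we construct a permutation attaining it. We also determine how small the order becomes. For every signal size, every nonincreasing layer profile and every confidence level, the zigzag-scan-based permutation requires at most twice the order required by the best permutation designed for that profile and level. No permutation chosen without knowing the profile has a smaller worst-case factor.
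\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, parallel processing, permutation, large deviations, stochastic order.
\end{IEEEkeywords}

\section{Introduction}
Compressed sensing (CS) recovers a sparse vector ${\bf x}$ from a short measurement vector ${\bf y}={\bf Ax}$ \cite{Donoho}. Minimization of the $\ell_1$-norm succeeds when the sensing matrix ${\bf A}$ has the restricted isometry property (RIP) of an order matching the sparsity of ${\bf x}$ \cite{Candes}. A higher order calls for more measurements.

For an image, a single sensing matrix is very large. Fang, Vorobyov, Jiang and Taheri \cite{Fang} therefore introduced \emph{parallel CS}, in which the columns of a 2D signal are measured by one small matrix and recovered separately. They call a permutation of the entries \emph{acceptable} if it lowers the largest column sparsity, and hence the required RIP order. Their main theorem \cite[Proposition~1]{Fang} is a lower bound on the probability that the zigzag-scan-based permutation is acceptable under a four-parameter layer model. It does not say how far the order falls or whether another permutation does better. Moreover, the bound can tend to zero while the true probability tends to one.

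Later work considers other permutations. Independent random permutations of the rows equalize the expected column sparsities \cite{Fang2}. An approximate expression for the probability that a random permutation is acceptable is given in \cite{Zhang}. In \cite{Cao}, the permutation is adapted to the signal, at the cost of describing it to the decoder. Our subject is permutations chosen before the signal is seen.

Choosing such a permutation is a load balancing problem with Bernoulli jobs and a fixed number of jobs per machine. For the expected maximum load, constant-factor approximations are known when the job distributions are given \cite{KRT}, \cite{IS}, and an approximation scheme is known for Poisson jobs \cite{De}. A related assignment problem in reliability theory is solved in special cases in \cite{Hwang}. For deterministic jobs known only through the order of their sizes, simple rules give the factor two, and smaller factors are achievable \cite{Liu}, even with a cardinality constraint \cite{Epstein}. We know of no earlier result giving the optimal factor for random supports known only through the order of their probabilities.

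This paper has three contributions. First, we replace the bound of \cite{Fang} by a stronger one and find the exact failure exponent (Lemma~\ref{lem:finite} and Proposition~\ref{pps:exp}). Second, we find the best exponent over all permutations in a sparse regime (Proposition~\ref{pps:best}). Third, we prove that the largest column sparsity after the zigzag-scan-based permutation is stochastically at most twice that after any other permutation, and that the factor two is optimal (Propositions~\ref{pps:two} and~\ref{pps:tight}).

Section~\ref{sec:pcs} fixes the setting, and Section~\ref{sec:perm} states the results. Examples follow in Section~\ref{sec:ex} and a discussion in Section~\ref{sec:con}. The propositions are proved in the Appendix.

\section{Parallel CS}\label{sec:pcs}
\subsection{Required RIP Order}
Let ${\bf X}\in\mathbb{R}^{M\times N}$, and let ${\bf X}^s$ be its best $s$-term approximation. A position is called \emph{nonzero} if it lies in the support of ${\bf X}^s$. The support, including its size, is random.

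For a permutation $\QQ$ of the $MN$ positions, we call the columns of ${\bf X}$ \emph{old} and those of $\QQ({\bf X})$ \emph{new}. Let $s_j$ be the number of nonzero positions in old column $j$, and put $S=\max_j s_j$. Let $S_\QQ$ be the corresponding maximum over the new columns. A permutation may depend on the law of the support. A random permutation is always independent of the support itself.

As in \cite{Fang}, ${\bf A}$ has the RIP of order $k$ if its restricted isometry constant satisfies $\delta_{2k}<\sqrt2-1$. If this holds and $S_\QQ\le k$, then columnwise $\ell_1$-norm minimization recovers ${\bf X}$ from ${\bf A}\QQ({\bf X})$ with entrywise $\ell_1$ error at most a constant times $\|{\bf X}-{\bf X}^s\|_1$ \cite[Lemma~3]{Fang}. This motivates two measures of quality.

\begin{mydef}
A permutation $\QQ$ is \emph{acceptable} if $S_\QQ<S$. Its \emph{failure probability} and its \emph{required order} at confidence level $1-\tau$ are
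\[
\eps(\QQ)=\Pr\{S_\QQ\ge S\},\qquad
k_\QQ(\tau)=\min\{k\in\mathbb{Z}_{\ge0}:\Pr\{S_\QQ>k\}\le\tau\}.
\]
\end{mydef}

\subsection{Known Probabilistic Results}
Logarithms are natural, and $a\sim b$ means $a/b\to1$. We use Markov's inequality, Chernoff's bound and the next two lemmas.

\begin{mylemma}[Harris \cite{Harris}]\label{lem:harris}
If $F$ is a nondecreasing and $G$ a nonincreasing function of finitely many independent bits, then $\Ex\{FG\}\le\Ex\{F\}\Ex\{G\}$.
\end{mylemma}

\begin{mylemma}[G\"artner--Ellis, see {\cite[Theorem~2.3.6]{DZ}}]\label{lem:GE}
Suppose that $L^{-1}\log\Ex\{e^{\theta Y_L}\}\to\Psi(\theta)$ as $L\to\infty$, where $\Psi$ is finite and differentiable on $\mathbb{R}$. Then
\begin{align*}
-L^{-1}\log\Pr\{Y_L\le xL\}&\to\sup_{\theta\le0}\{\theta x-\Psi(\theta)\}&&\text{for }x>\Psi'(-\infty),\\
-L^{-1}\log\Pr\{Y_L\ge xL\}&\to\sup_{\theta\ge0}\{\theta x-\Psi(\theta)\}&&\text{for }x<\Psi'(+\infty).
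\end{align*}
\end{mylemma}

\section{Permutation}\label{sec:perm}
\subsection{Layer Models and the Zigzag-scan-based Permutation}
Layer $m$ consists of the positions $(i,j)$ with $i+j-1=m$. The zigzag scan lists the layers in increasing order and traverses them in alternating directions. The \emph{zigzag-scan-based permutation} $\PP$ writes this list row by row into an $M\times N$ matrix. We denote its new column sparsities by $s_c^\dag$ and put $S^\dag=S_\PP$.

\begin{mydef}
In a \emph{monotone layer model}, positions are nonzero independently, with probability $p_m$ in layer $m$. For some $r_0\ge0$, we have $p_m=0$ for $m\le r_0$ and $p_{r_0+1}\ge p_{r_0+2}\ge\cdots$.

The \emph{$(r_0,r_1,r_2,\alpha)$-layer model} of \cite{Fang}, where $0\le r_0<r_1<r_2$ and $\alpha>0$, is the case with $p_m=1$ for $r_0<m\le r_1$, $p_m=e^{-\alpha(m-r_0)}$ for $r_1<m\le r_2$, and $p_m=0$ otherwise.\footnote{Independence is not written in the definition in \cite{Fang}, but the proof there uses it. That proof also takes $p_m=e^{-\alpha(m-r_0-1)}$. Our lemmas and propositions hold under either convention.}
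\end{mydef}

Give the positions beyond layer $r_0$ the \emph{ranks} $1,2,\ldots$ in scan order. Let $q_n$ be the probability that rank $n$ is nonzero, with $q_n=0$ past the last rank. Then $q_1\ge q_2\ge\cdots$. After a cyclic relabeling, new column $c$ of $\PP$ receives the ranks $c,N+c,2N+c,\ldots$.

In the $(r_0,r_1,r_2,\alpha)$-layer model with $r_2\le\min\{M,N\}$, put
\[
u=\left\lceil\frac{(r_2-r_0)(r_2+r_0+1)}{2N}\right\rceil .
\]
Each new column of $\PP$ has $u$ or $u-1$ positions of positive probability. Thus $S^\dag\le u$, while $S\ge r_1-r_0$. Under the additional condition $r_2\ge2r_1-3r_0-1$, Proposition~1 of \cite{Fang} states that
\begin{equation}\label{eq:old}
\eps(\PP)\le\Pr\{S\le t_0\},\qquad t_0=\lceil(r_0+r_2+1)/2\rceil,
\end{equation}
with the right side expanded as a product of sums. Since $t_0\ge u$, this is the case $k=t_0$ of the following lemma.

\begin{mylemma}\label{lem:finite}
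For every monotone layer model, all $M,N$ and every integer $k\ge0$,
\begin{equation}\label{eq:finite}
\eps(\PP)\le\Pr\{S\le k\}+\sum_{t>k}\Pr\{S\le t\}\Pr\{S^\dag\ge t\}.
\end{equation}
Moreover, if $\lambda=\max_j\Ex\{s_j\}$ is at least $\mu=1+N^{-1}\sum_nq_n$, then $\eps(\PP)\le Ne^{-(\sqrt\lambda-\sqrt\mu)^2}$.
\end{mylemma}
\begin{IEEEproof}
A failure with $S=t$ lies in the intersection of the decreasing event $\{S\le t\}$ and the increasing event $\{S^\dag\ge t\}$. Lemma~\ref{lem:harris} gives (\ref{eq:finite}).

Because $q_n$ is nonincreasing, the means of the $s_c^\dag$ differ by at most one, so each is at most $\mu$. Take $j$ with $\Ex\{s_j\}=\lambda$, and let $z=\sqrt{\lambda/\mu}\ge1$. By Lemma~\ref{lem:harris},
\[
\Pr\{s_c^\dag\ge s_j\}\le\Ex\{z^{s_c^\dag}\}\Ex\{z^{-s_j}\}
\le e^{\mu(z-1)+\lambda(1/z-1)}=e^{-(\sqrt\lambda-\sqrt\mu)^2}.
\]
Summing over $c$ gives the second bound.
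\end{IEEEproof}

\subsection{Exact Failure Exponent}
Consider a sequence of $(r_0,r_1,r_2,\alpha)$-layer models with $r_2\le\min\{M,N\}$ and $L=1/\alpha\to\infty$. Assume that
\begin{equation}\label{eq:scale}
\begin{gathered}
r_i/L\to\rho_i,\qquad N/L\to\nu,\qquad u/L\to\bar u\in[0,\infty],\\
0\le\rho_0\le\rho_1<\rho_2\le\nu\le\infty,\qquad
\text{and either }\rho_0<\rho_1\text{ or }N=O(L^3).
\end{gathered}
\end{equation}
The limiting profile $f(y)$ equals $1$ on $(\rho_0,\rho_1]$, $e^{-(y-\rho_0)}$ on $(\rho_1,\rho_2)$, and $0$ elsewhere. Define
\[
h=\rho_1-\rho_0,\qquad \ell=\int_0^\infty f(y)\,dy>h,\qquad
\psi(y,\theta)=\log\big(1+f(y)(e^\theta-1)\big).
\]
To first order, $hL$ is the guaranteed and $\ell L$ the expected sparsity of the first old column. The two rate functions are
\begin{align*}
I(x)&=\int_0^\infty I_z(x)\,dz,\qquad
I_z(x)=\sup_{\theta\le0}\Big\{\theta x-\int_z^\infty\psi(y,\theta)\,dy\Big\},\\
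J(x)&=\begin{cases}
\displaystyle\nu^{-1/2}\sup_{\theta\ge0}\Big\{\theta x-\frac1\nu\int_0^\infty y\,\psi(y,\theta)\,dy\Big\},&\nu<\infty,\\[2ex]
\dfrac{2\sqrt2}{3}\,x^{3/2},&\nu=\infty.
\end{cases}
\end{align*}

\begin{mypps}\label{pps:exp}
Assume (\ref{eq:scale}). If $\bar u<h$, then eventually $\eps(\PP)=0$. If $\bar u>h$ and $\bar u\ne\ell$, then
\begin{equation}\label{eq:exp}
-\log\eps(\PP)\sim\mathcal{E}:=
\inf_{h<x\le\min\{\ell,\bar u\}}\Big\{L^2I(x)+\sqrt{NL}\,J(x)\Big\}.
\end{equation}
\end{mypps}
\begin{IEEEproof}
The proof is in part A of the Appendix.
\end{IEEEproof}

The first term in (\ref{eq:exp}) is the cost of keeping every old column below $xL$. The second is the cost of raising one new column to $xL$. When $N=o(L^3)$, there are three phases:
\begin{itemize}
\item for $\bar u<h$, failure is impossible;
\item for $h<\bar u<\ell$, we have $\mathcal{E}\sim L^2I(\bar u)$;
\item for $\bar u>\ell$, we have $\mathcal{E}\sim\sqrt{NL}\,J(\ell)$.
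\end{itemize}
The proof shows that $\mathcal{E}$ is always at least of order $\sqrt{NL}$. In contrast, (\ref{eq:oldtail}) below shows that the right side of (\ref{eq:old}) tends to one whenever $(\rho_0+\rho_2)/2>\ell$.

The next proposition optimizes the exponent over all permutations.

\begin{mypps}\label{pps:best}
Assume (\ref{eq:scale}) with $\nu=\infty$, $\bar u>h$ and $\bar u\ne\ell$. Then
\[
-\log\min_\QQ\eps(\QQ)\le\big(\tfrac32+o(1)\big)\mathcal{E}.
\]
If also $N=o(L^3)$ and $\bar u>\ell$, then
\[
-\log\eps(\PP)\sim\frac{2\sqrt2}{3}\,\ell^{3/2}\sqrt{NL},\qquad
-\log\min_\QQ\eps(\QQ)\sim\sqrt2\,\ell^{3/2}\sqrt{NL}.
\]
\end{mypps}
\begin{IEEEproof}
The proof is in part B of the Appendix.
\end{IEEEproof}

The permutation attaining the better exponent sends likely and unlikely positions to different columns. Separating items by risk is also known to help in stochastic placement problems \cite{Shabtai}.

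\subsection{Optimality of the Required RIP Order}
Acceptability only asks that the order fall by one. The following result controls the order itself and involves no asymptotics.

\begin{mypps}\label{pps:two}
For every monotone layer model, all $M,N$, every deterministic or random permutation $\QQ$ and every integer $k\ge0$,
\begin{equation}\label{eq:two}
\Pr\{S^\dag>2k\}\le\Pr\{S_\QQ>k\}.
\end{equation}
Consequently, $k_\PP(\tau)\le2k_\QQ(\tau)$ for all $\tau\in[0,1)$, and $\Ex\{S^\dag\}\le2\Ex\{S_\QQ\}$.

For deterministic $\QQ$, (\ref{eq:two}) also holds without independence if each side is replaced by its supremum over all laws of the support with the given marginal probabilities.
\end{mypps}
\begin{IEEEproof}
The proof is in part C of the Appendix.
\end{IEEEproof}

Here $\QQ$ may be tuned to both the profile and $\tau$, whereas $\PP$ uses neither. By averaging, (\ref{eq:two}) extends to mixtures of monotone layer models, so the profile may vary from signal to signal. The proof uses the layers only through $q_1\ge q_2\ge\cdots$. It therefore also covers the group-scan-based permutation of \cite{Fang} for any independent support, provided that the groups are scanned in order of decreasing probability.

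No other fixed permutation improves the factor two, even if an additive constant is allowed.

\begin{mypps}\label{pps:tight}
For every $\gamma\in(0,1)$ and every integer $k_0\ge1$, there is an $N_0$ with the following property. For all $M,N\ge N_0$ and every deterministic or random permutation $\QQ$, there are a monotone layer model, an integer $k\ge k_0$ and a permutation $\QQ'$ such that
\[
\Pr\{S_{\QQ'}\le k\}\ge1-\gamma,\qquad
\Pr\{S_\QQ\ge(2-\gamma)k\}\ge1-\gamma .
\]
\end{mypps}
\begin{IEEEproof}
The proof is in part D of the Appendix.
\end{IEEEproof}

\section{Examples for Image Coefficient Matrices}\label{sec:ex}
The cosine transform coefficients of the image Boat are fitted in \cite{Fang} by $M=N=512$, $r_0=0$, $r_1=3$, $r_2=32$ and $\alpha=0.15$. Here (\ref{eq:old}) guarantees acceptability with probability $\Pr\{S\ge18\}$. Only 15 old columns can reach 18. Each needs at least 15 nonzero positions beyond layer 3, where the expected number is below $4.6$. The guarantee is thus at most $15e^{-4.6}(4.6e/15)^{15}<0.01$. Since $u=2$, (\ref{eq:finite}) with $k=2$ shows that the true probability is one.

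For an untruncated example, let $M=N=r_2$ and $r_0=0$, keep $r_1$ fixed, and suppose that $\alpha N\to\infty$ and $\alpha^3N\to0$. Then $h=0$, $\ell=1$ and $\bar u=\nu=\infty$. The right side of (\ref{eq:old}) tends to one, while Proposition~\ref{pps:best} gives
\[
\eps(\PP)=e^{-(2\sqrt2/3+o(1))\sqrt{N/\alpha}},\qquad
\min_\QQ\eps(\QQ)=e^{-(\sqrt2+o(1))\sqrt{N/\alpha}}.
\]

\section{Conclusion and Discussion}\label{sec:con}
We have found the failure exponent of the zigzag-scan-based permutation and, in a sparse regime, the best exponent of any permutation. We have also shown that knowing a monotone profile can reduce the required RIP order by at most a factor of two relative to the zigzag scan. No fixed permutation has a better guarantee.

Proposition~\ref{pps:exp} leaves out the transition points $\bar u=h$ and $\bar u=\ell$, as well as scalings outside (\ref{eq:scale}). Lemma~\ref{lem:finite} and Proposition~\ref{pps:two} still apply there. We have not determined the best exponent over all permutations outside the range of the second part of Proposition~\ref{pps:best}.

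\section{Appendix: Proofs of the Propositions}
\subsection{Proof of Proposition~\ref{pps:exp}}
If $\bar u<h$, then eventually $S^\dag\le u<r_1-r_0\le S$. From now on, let $\bar u>h$ and $\bar u\ne\ell$. Put $V=\sqrt{NL}$ and $x^*=\min\{\ell,\bar u\}$, and note that $\log N=o(V)$. Implied constants may depend on the sequence of models and on quantities declared fixed.

\emph{Step 1: The rate functions.}
For $x>h$, we have $I_z(x)\le I_0(x)<\infty$, and $I_z(x)>0$ exactly when $\int_z^\infty f>x$. Hence $I$ is finite, convex, continuous and nonincreasing on $(h,\infty)$. It is positive on $(h,\ell)$ and zero on $[\ell,\infty)$.

The function $J$ is nondecreasing and continuous at the finite points of $[0,\bar u]$, with $J(0)=0<J(x^*)$. This is clear for $\nu=\infty$. For $\nu<\infty$, we have $\bar u=\nu^{-1}\int_{\rho_0}^{\rho_2}y\,dy$, and $\psi(y,\theta)\ge\theta-\rho_2$ on $(\rho_0,\rho_2)$. So $J$ is finite, convex and lower semicontinuous on $[0,\bar u]$, which gives continuity on that interval. Also, $J(x^*)>0$ because $\nu^{-1}\int yf(y)\,dy<x^*$.

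It follows that
\begin{equation}\label{eq:EV}
V=O(\mathcal{E}).
\end{equation}
Indeed, if $N=O(L^3)$, then $V=O(L^2)$, and $I+J$ is bounded away from zero on $(h,x^*]$. Otherwise $\nu=\infty$ and $h>0$, so $J\ge J(h)>0$ there.

\emph{Step 2: The old columns.}
We show that, for fixed $x$,
\begin{equation}\label{eq:oldtail}
-\log\Pr\{S\le xL\}=\begin{cases}(1+o(1))L^2I(x),&h<x<\ell,\\ o(1),&x>\ell.\end{cases}
\end{equation}
The left side equals $-\sum_j\log\Pr\{s_j\le xL\}$, where we set $s_j=0$ for $j>N$. Old column $j\le r_2$ has one position in each of the layers $j,\ldots,r_2$. For $j=\lfloor zL\rfloor+1$, convergence of Riemann sums gives
\[
L^{-1}\log\Ex\{e^{\theta s_j}\}\to\int_z^\infty\psi(y,\theta)\,dy.
\]
The slope of this limit at $-\infty$ is at most $h$. By Lemma~\ref{lem:GE}, $-L^{-1}\log\Pr\{s_j\le xL\}\to I_z(x)$. These quantities are nonincreasing in $j$, so bounded convergence applies on any fixed interval $0\le z\le z_0$.

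Choose $z_0$ so large that $I_z(x)=0$ for $z\ge z_0$ and, eventually, $\lambda_j:=\Ex\{s_j\}\le xL/4$ for all $j>z_0L$. For such $j$, Markov's inequality applied to $e^{s_j}-1$ gives
\[
\Pr\{s_j>xL\}\le\frac{e^{2\lambda_j}-1}{e^{xL}-1}\le\frac{2\lambda_je^{xL/2}}{e^{xL}-1}.
\]
Since $\sum_j\lambda_j=O(L^2)$, these columns contribute $o(1)$. This proves the first case. For $x>\ell$, each of the remaining $O(L)$ columns exceeds $xL$ with probability $e^{-\Omega(L)}$, which proves the second.

\emph{Step 3: The new columns.}
We show that, for fixed $0<x<\bar u$ and uniformly in $c$,
\begin{equation}\label{eq:newtail}
-\log\Pr\{s_c^\dag\ge xL\}=V\big(J(x)+o(1)\big).
\end{equation}
Let $\nu<\infty$. By monotonicity of $q_n$, the values of $\log\Ex\{e^{\theta s_c^\dag}\}$ for different $c$ differ by at most $|\theta|$. Their average is
\[
\frac1N\sum_{m\le r_2}m\log\big(1+p_m(e^\theta-1)\big)
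=L\Big(\frac1\nu\int_0^\infty y\,\psi(y,\theta)\,dy+o(1)\Big).
\]
The limiting function has slope $\bar u$ at $+\infty$. Lemma~\ref{lem:GE}, applied along any choice of columns, gives (\ref{eq:newtail}).

Now let $\nu=\infty$. Put $D=\sqrt{2N/L}$, so that $D\to\infty$ and $DL=\sqrt2V$. If rank $n$ lies in layer $m\le r_2$, then
\[
m(m-1)<2n+r_0(r_0+1)\le m(m+1).
\]
Hence $|m-\sqrt{2n}|\le r_0+2$. As $r_1=O(L)$, we obtain, uniformly in $n$,
\begin{equation}\label{eq:qn}
\log q_n=-\sqrt{2n}/L+O(1)\qquad\text{whenever }q_n>0.
\end{equation}
The $i$-th rank of a new column lies in $((i-1)N,iN]$, and $\sqrt{2iN}/L=D\sqrt{i/L}$. Therefore the first $\lceil xL\rceil$ ranks of the column are all nonzero with probability
\begin{equation}\label{eq:first}
\exp\big\{-DL\big(\tfrac23x^{3/2}+o(1)\big)\big\}=e^{-V(J(x)+o(1))}.
\end{equation}

For the opposite bound, apply Chernoff's bound with $\theta=D\sqrt x$. By (\ref{eq:qn}), $\log(1+q_{iN+c}e^\theta)$ is at most $D(\sqrt x-\sqrt{i/L})+O(1)$ for $0\le i\le xL$. For $i>xL$, it is $O(e^{-D(\sqrt{i/L}-\sqrt x)})$, and these terms sum to $O(L)$. Thus
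\[
\log\Pr\{s_c^\dag\ge xL\}\le-\theta xL+D\sum_{0\le i\le xL}\big(\sqrt x-\sqrt{i/L}\big)+O(L)
=-DL\big(\tfrac23x^{3/2}+o(1)\big).
\]
This proves (\ref{eq:newtail}). By the union bound, (\ref{eq:newtail}) also holds with $S^\dag$ in place of $s_c^\dag$.

\emph{Step 4: Upper bound on $\eps(\PP)$.}
Fix a grid $h=x_0<x_1<\cdots<x_R=x^*$ with $R\ge2$. On failure, $r_1-r_0\le S\le S^\dag\le u$. Hence one of the following events occurs:
\[
\begin{array}{ll}
\{S\le x_1L,\ S^\dag\ge r_1-r_0\},&i=0,\\
\{S\le x_{i+1}L,\ S^\dag\ge x_iL\},&1\le i\le R-2,\\
\{S\le u,\ S^\dag\ge x_{R-1}L\},&i=R-1.
\end{array}
\]
By Lemma~\ref{lem:harris} and Steps 2 and 3, event $i$ has probability at most
\[
\exp\big\{-(1+o(1))L^2I(x_{i+1})-VJ(x_i)+o(V)\big\}.
\]
For $i=0$, this uses the continuity of $J$. For $i=R-1$, it uses the continuity of $I$ if $x^*=\bar u$, and $I(\ell)=0$ if $x^*=\ell$. Therefore
\[
-\log\eps(\PP)\ge(1-o(1))\mathcal{E}-V\max_i\{J(x_{i+1})-J(x_i)\}.
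\]
Refining the grid and using (\ref{eq:EV}) gives $-\log\eps(\PP)\ge(1-o(1))\mathcal{E}$.

\emph{Step 5: Lower bound on $\eps(\PP)$.}
We claim that, for fixed $h<x<x'<\bar u$,
\begin{equation}\label{eq:lower}
\eps(\PP)\ge\Pr\{S\le xL\}\,e^{-V(J(x')+o(1))}.
\end{equation}

Let $\nu<\infty$. The position of old column $j$ in layer $m\le r_2$ has scan index $m(m-1)/2+j$ or $m(m+1)/2+1-j$, depending on the parity of $m$. For each parity, the layers in which old column $j$ meets new column $1$ are thus roots modulo $2N$ of one monic integer quadratic $g$. We count them by a standard determinant argument. For three roots $m_1<m_2<m_3$, the determinant with rows $(1,m_i,g(m_i))$ is divisible by $2N$ and equals $(m_2-m_1)(m_3-m_1)(m_3-m_2)$. So $m_3-m_1\ge N^{1/3}$. The two columns therefore share only $O(N^{2/3})=o(L)$ positions of positive probability.

Consider the event that every old column has at most $xL$ nonzero positions outside new column $1$. Its probability is at least $\Pr\{S\le xL\}$, and it is independent of $\{s_1^\dag\ge x'L\}$. Together, the two events give $S\le xL+o(L)\le S^\dag$. Now (\ref{eq:lower}) follows from (\ref{eq:newtail}).

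Let $\nu=\infty$. For later use, we treat an arbitrary deterministic permutation $\QQ$. Put $t'=\lceil x'L\rceil$ and $t=\lceil(x+x')L/2\rceil$. The first $t'N$ ranks have positive probability and lie in the first $O(V)$ layers. Only $O(r_1V)=o(LN)$ of them lie in the first $r_1$ old columns. Hence some new column of $\QQ$ contains a set $T$ of $t$ of the others.

Call an old column \emph{heavy} if it contains more than $(x'-x)L/2$ positions of $T$. There are $O(1)$ heavy columns, and they contain only positions beyond layer $r_1$. The following three events concern disjoint sets of positions:
\begin{enumerate}
\item all positions of $T$ are nonzero;
\item all positions of heavy columns outside $T$ are zero;
\item every other old column has at most $xL$ nonzero positions outside $T$.
\end{enumerate}
Together they imply $S\le t\le S_\QQ$. The second has probability $e^{-O(L)}$, because $\prod_{i\ge1}(1-e^{-i/L})\ge e^{-\pi^2L/6}$. The third has probability at least $\Pr\{S\le xL\}$. As $L=o(V)$, we get, uniformly in $\QQ$,
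\begin{equation}\label{eq:anyQ}
\eps(\QQ)\ge e^{-o(V)}\Pr\{S\le xL\}\prod_{n\in T}q_n.
\end{equation}
For $\QQ=\PP$, the set $T$ lies among the first $t'$ ranks of one new column. So (\ref{eq:first}), applied at $x'$, gives (\ref{eq:lower}).

Finally, choose points $\xi_L$ attaining the infimum in (\ref{eq:exp}) within $1$. It suffices to treat subsequences on which $\xi_L\to\xi\in[h,x^*]$. If $\xi<\bar u$, take $\xi<x<x'$ close to $\xi$ with $x\ne\ell$, so that eventually $I(x)\le I(\xi_L)$. If $\xi=\bar u$, then $\bar u<\ell$ and $I(\xi)>0$, and we take $x<x'$ just below $\xi$. In both cases, (\ref{eq:lower}), (\ref{eq:oldtail}), (\ref{eq:EV}) and continuity give $-\log\eps(\PP)\le(1+o(1))\mathcal{E}$ as $x,x'$ approach $\xi$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pps:best}}
We keep the notation of part A. Every rank in $T$ is at most $t'N$, and $|T|\le t'$. By (\ref{eq:qn}),
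\[
\prod_{n\in T}q_n\ge\exp\big\{-t'\big(D\sqrt{t'/L}+O(1)\big)\big\}
=e^{-V(\frac32J(x')+o(1))}.
\]
Insert this in (\ref{eq:anyQ}) and repeat the last paragraph of part A. This proves the first assertion.

Now let $N=o(L^3)$ and $\bar u>\ell$. Then $V=o(L^2)$. Since $I$ is positive below $\ell$ and vanishes at $\ell$, we have $\mathcal{E}\sim VJ(\ell)$. It remains to construct permutations with exponent $\frac32VJ(\ell)=DL\ell^{3/2}$.

Fix $0<\delta<1/4$ with $(1-\delta)\ell>h$, and set
\[
N_2=\lceil\delta N\rceil,\quad N_1=N-N_2,\quad
a=\lfloor(1-2\delta)\ell L\rfloor,\quad b=\lceil\delta^{-3}\ell L\rceil .
\]
We have $M/L\to\infty$, because $M\ge r_2\ge\sqrt{2(u-1)N}-1$. So the following permutation $\QQ$ is eventually well defined.
\begin{enumerate}
\item The first $aN_1$ ranks go to the first $N_1$ new columns, $a$ to each.
\item The next $bN_2$ ranks go to the last $N_2$ new columns, $b$ to each.
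\item The remaining ranks, in order, and then the positions of the first $r_0$ layers, are dealt in rounds. Each round gives one position to every column that is not yet full.
\end{enumerate}

By (\ref{eq:qn}), each position of stage 2 has probability at most $\exp\{-\sqrt{2aN_1}/L+O(1)\}$. A given column therefore receives at least $a$ nonzero positions in stage 2 with probability at most
\[
2^b\exp\big\{-a\sqrt{2aN_1}/L+O(a)\big\}
\le\exp\big\{-DL\ell^{3/2}\big((1-2\delta)^2-o(1)\big)\big\}.
\]

Every round of stage 3 deals at least $N_1\ge N/2$ positions. So the position that a column receives in round $i=0,1,\ldots$ has probability
\[
O\big(e^{-\sqrt{2bN_2+iN}/L}\big)=O\big(e^{-D\sqrt{\delta^{-2}\ell+i/(2L)}}\big).
\]
Let $W$ be the number of nonzero positions that the column receives in stage 3. For $\theta=D\sqrt\ell/\delta$, summing over $i$ gives $\log\Ex\{e^{\theta W}\}=O(L)$. Hence
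\[
\Pr\{W\ge\delta\ell L\}\le\exp\{-DL\ell^{3/2}+O(L)\}.
\]

If neither event occurs in any column, then $S_\QQ\le a+\delta\ell L\le(1-\delta)\ell L$. Thus
\[
\eps(\QQ)\le\Pr\{S\le(1-\delta)\ell L\}
+2N\exp\big\{-DL\ell^{3/2}\big((1-2\delta)^2-o(1)\big)\big\}.
\]
The first term is $e^{-\Omega(L^2)}$ by (\ref{eq:oldtail}) and is negligible. Letting $\delta\to0$ finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pps:two}}
As in Graham's analysis of list scheduling \cite{Graham}, we split each column load into two parts. The first $k$ ranks of a column contribute at most $k$. We show that, once the first $kN$ ranks are removed, $\PP$ exceeds $k$ no more often than $\QQ$ does on the whole signal.

By averaging, we may take $\QQ$ deterministic. Both sides of (\ref{eq:two}) are continuous in the $q_n$, so we may assume $q_1<1$. Put
\[
w_n=-\log(1-q_n),\qquad \omega=w_{kN+1},\qquad \Lambda=\frac1N\sum_{n>kN}w_n .
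\]
If $\omega=0$, then $S^\dag\le k$ almost surely. So assume $\omega>0$.

\emph{Step 1: A convex function.}
Let $H(y)=-\log\big(e^{-y}\sum_{i=0}^ky^i/i!\big)$. Then $H(0)=0$, and
\[
H'(y)=\frac{y^k/k!}{\sum_{i=0}^ky^i/i!}
\]
is nonnegative and nondecreasing. Hence $H$ is convex and $\bar H(y)=H(y)/y$ is nondecreasing. For $x\ge0$, define $\Phi(x)=x\bar H(x+\omega)$. This function is nondecreasing. It is also convex since, with $y=x+\omega$,
\[
\Phi''(x)=2\bar H'(y)+x\bar H''(y)=\frac{2\omega}{y}\bar H'(y)+\frac xyH''(y)\ge0.
\]
We prove (\ref{eq:two}) in the form
\begin{equation}\label{eq:sandwich}
\Pr\{S_\QQ\le k\}\le e^{-N\Phi(\Lambda)}\le\Pr\{S^\dag\le2k\}.
\end{equation}

\emph{Step 2: The right inequality.}
The indicator of rank $n$ has the law of $\min\{1,Y_n\}$, where $Y_n$ is Poisson with mean $w_n$. Thus $s_c^\dag$ is stochastically at most $k$ plus a Poisson variable with mean $\Lambda_c=\sum_{i\ge k}w_{iN+c}$. The $\Lambda_c$ have average $\Lambda$, and monotonicity of $w_n$ gives
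\[
\Lambda_c\le\Lambda_1\le\omega+\Lambda_N\le\omega+\Lambda.
\]
Since the columns are independent,
\[
-\log\Pr\{S^\dag\le2k\}\le\sum_c\Lambda_c\bar H(\Lambda_c)\le N\Lambda\bar H(\Lambda+\omega)=N\Phi(\Lambda),
\]
where terms with $\Lambda_c=0$ are zero.

\emph{Step 3: The left inequality.}
Replace each $w_n$ by $v_n=\min\{w_n,\omega\}$, which can only increase $\Pr\{S_\QQ\le k\}$. Let $C_c$ be the set of ranks in new column $c$ of $\QQ$, and put
\[
x_c=\max\Big\{0,\ \sum_{n\in C_c}v_n-k\omega\Big\}.
\]
Since $\sum_nv_n=kN\omega+N\Lambda$, we have $\sum_cx_c\ge N\Lambda$. We claim that column $c$ has at most $k$ nonzero positions with probability at most $e^{-\Phi(x_c)}$. Independence and Jensen's inequality then give the left inequality in (\ref{eq:sandwich}).

Write $C=C_c$ and $x=x_c$. The claim is trivial for $x=0$, so let $x>0$. Every $B\subseteq C$ with $|B|\le k$ satisfies
\begin{equation}\label{eq:rate}
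\sum_{n\in C\setminus B}v_n\ge x+(k-|B|)\omega .
\end{equation}
Attach to each $n\in C$ an independent exponential clock of rate $v_n$, and declare $n$ nonzero if its clock rings by time $1$. Let $\pi_i(t)$ be the probability that exactly $i$ clocks have rung by time $t$. With $z_n=e^{tv_n}-1\ge tv_n$,
\[
\pi_i(t)=e^{-t\sum_{n\in C}v_n}\sum_{|B|=i}\ \prod_{n\in B}z_n .
\]
For $1\le i\le k$, double counting and (\ref{eq:rate}) give
\[
i\sum_{|B|=i}\prod_{n\in B}z_n
=\sum_{|B|=i-1}\Big(\prod_{n\in B}z_n\Big)\sum_{n\in C\setminus B}z_n
\ge t(x+\omega)\sum_{|B|=i-1}\prod_{n\in B}z_n .
\]
So $i\pi_i(t)\ge t(x+\omega)\pi_{i-1}(t)$. Put $F(t)=\sum_{i=0}^k\pi_i(t)$. Iterating the last inequality yields
\[
\pi_k(t)\ge H'\big(t(x+\omega)\big)F(t).
\]
When exactly $k$ clocks have rung, the others have total rate at least $x$ by (\ref{eq:rate}). Therefore $-F'(t)\ge x\pi_k(t)$. Since $F(0)=1$,
\[
-\log F(1)\ge x\int_0^1H'\big(t(x+\omega)\big)\,dt=\Phi(x).
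\]
This proves the claim and (\ref{eq:two}). Applying (\ref{eq:two}) with $k=\lfloor t/2\rfloor$ gives $\Pr\{S^\dag>t\}\le\Pr\{2S_\QQ>t\}$ for all $t\ge0$. The statements on required orders and means follow.

\emph{Step 4: Arbitrary dependence.}
Let $\beta=\min\{1,(k+1)^{-1}\sum_{n>kN}q_n\}$. If $S^\dag>2k$, then at least $k+1$ ranks above $kN$ are nonzero. By Markov's inequality, $\Pr\{S^\dag>2k\}\le\beta$ under every joint law.

We construct a law with $\Pr\{S_\QQ>k\}\ge\beta$ by the wrap-around rule of \cite{McN}. Let $\sigma_c$ be the sum of the $q_n$ over $C_c$ with the $k$ largest terms removed. Then $\sum_c\sigma_c\ge\sum_{n>kN}q_n$. Choose $0\le\beta_c\le\sigma_c/(k+1)$ with $\sum_c\beta_c=\beta$. We have
\[
\sum_{n\in C_c}\min\{q_n,\beta_c\}\ge(k+1)\beta_c .
\]
This is clear if at least $k+1$ of these $q_n$ reach $\beta_c$. Otherwise the left side is at least $\sigma_c$.

Take $[0,1]$ as the probability space, and choose disjoint intervals of lengths $\beta_c$. View the $c$-th interval as a circle, and lay arcs of lengths $\min\{q_n,\beta_c\}$, $n\in C_c$, end to end around it. Almost every point of the circle lies in at least $k+1$ different arcs. Enlarge the arc of $n$ to any subset of $[0,1]$ of measure $q_n$, and declare $n$ nonzero on that subset. This law has the required marginals, and $\Pr\{S_\QQ>k\}\ge\beta$. \hfill$\blacksquare$

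\subsection{Proof of Proposition~\ref{pps:tight}}
Fix an integer $d\ge10/\gamma$, and put $\delta=1/d$. Let $k_i=k_0(2d)^i$ for $1\le i\le d^2$, and let $K=k_{d^2}$. The intervals $(\delta k_i,2k_i]$ are disjoint. Throughout, $M\ge2Kd$, and $N$ is large in terms of $d$ and $K$.

A layer with $w$ positions is preceded by at least $w(w-1)/2$ positions. So for each integer $0\le n\le MN$, some initial union of layers has between $n-\sqrt{2n}$ and $n$ positions. Choose such a union $\mathcal{B}$ with $KN\le|\mathcal{B}|\le2KN$. Let $b_c$ be the number of its positions in new column $c$ of $\QQ$.

For some $k=k_i$, the expected number of columns with $\delta k<b_c\le2k$ is at most $\delta^2N$. Call these columns \emph{exceptional}. With probability at least $1-\delta$ over $\QQ$, there are at most $\delta N$ of them.

Choose an initial union of layers $\mathcal{A}\subseteq\mathcal{B}$ with
\[
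(1-3\delta)kN\le|\mathcal{A}|\le(1-2\delta)kN.
\]
Define a monotone layer model by the probabilities $1$ on $\mathcal{A}$, $\eta=N^{-2/(2k+1)}$ on $\mathcal{B}\setminus\mathcal{A}$, and $0$ elsewhere. As $N\to\infty$, we have $N\eta^{k+1}\to0$ and $N\eta^k\to\infty$, uniformly for $k\le K$.

Let $\QQ'$ spread $\mathcal{B}\setminus\mathcal{A}$ evenly over $\lceil\delta N\rceil$ new columns, and $\mathcal{A}$ evenly over the others. Columns of the first kind receive at most $2Kd\le M$ positions of $\mathcal{B}$, and those of the second kind receive at most $k$. Hence
\[
\Pr\{S_{\QQ'}>k\}\le N(2Kd\,\eta)^{k+1}\to0.
\]

Now fix a realization of $\QQ$ with at most $\delta N$ exceptional columns. Let $a_c\le b_c$ be the number of positions of $\mathcal{A}$ in column $c$. If some $a_c\ge2k$, then $S_\QQ\ge2k$ almost surely. Otherwise, call a column \emph{loaded} if $b_c>2k$ and $a_c\ge(1-8\delta)k$, and let $g$ be the number of loaded columns. A column that is neither loaded nor exceptional has $a_c\le(1-8\delta)k$. Thus
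\[
(1-3\delta)kN\le|\mathcal{A}|\le(1-8\delta)kN+2k(\delta N+g),
\]
which gives $g\ge\delta N$.

With probability at least $\eta^k$, a given loaded column has at least $\min\{a_c+k,b_c\}\ge(2-8\delta)k$ nonzero positions. These events are independent across columns. Averaging over $\QQ$, we obtain
\[
\Pr\{S_\QQ<(2-8\delta)k\}\le\delta+e^{-\delta N\eta^k}.
\]
The right side is at most $\gamma$ for large $N$, and $8\delta\le\gamma$. \hfill$\blacksquare$

\end{document}
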